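# How Much Do Constraints Help Private Non-Convex Federated Learning? The Dimension-Free Rate Has Exponent 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained non-convex federated learning in which each of $N$ silos holds $n$ records and must keep its own messages differentially private. Let $B=\epsilon^2n^2N$. Lowy, Ghafelebashi and Razaviyayn bound the squared gradient mapping by $\widetilde O((d/B)^{2/3})$. Their bound ignores the constraint and is vacuous when $d\ge B$. We determine how far a sparsity constraint improves it. On the $\ell_1$ ball of radius $R\ge1$, for every $N\ge2$ and $d\gtrsim\log(nN)$, the minimax rate is
$$\widetilde\Theta\left(\min\{1,\ (d/B)^{2/3},\ (R^2/B)^{2/5}\}\right).$$
The upper bound comes from a new analysis of their algorithm. The lower bound, our main result, covers all fully interactive algorithms, with no limit on rounds, communication or computation. It also gives the rate for nuclear-norm constraints. For a single silo, the high-dimensional rate on the unit $\ell_1$ ball is $\widetilde\Theta(1/(\epsilon n))$, the same as for convex losses. Thus, splitting the data between just two parties worsens the rate from $(\epsilon n)^{-1}$ to $(\epsilon n)^{-4/5}$.

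## 1 INTRODUCTION

In cross-silo federated learning (FL), institutions such as hospitals fit a common model while their records stay on site. A patient may trust her hospital without trusting the server or the other hospitals. *Inter-silo record-level differential privacy* (ISRL-DP) captures this: everything a silo sends must be differentially private (DP) with respect to its records.

Lowy, Ghafelebashi and Razaviyayn (2023), henceforth LGR, gave ISRL-DP algorithms for *composite* losses $f^0(w,x)+f^1(w)$. Here $f^0$ is smooth and non-convex, and $f^1$ is a convex regularizer or constraint. Such terms are often used because the model has more parameters than the data can determine. Yet the guarantee of LGR is the same for every $f^1$ and grows polynomially with the dimension. Their lower bound takes $f^1=0$, so it does not say whether a constraint can help.

**Problem setup:** Silo $i\in[N]$ holds records $x_{i,1},\dots,x_{i,n}$, and $\mathbf X$ is the whole database. Write
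$$\widehat F^0_{\mathbf X}(w)=\frac1{nN}\sum_{i,j}f^0(w,x_{i,j}),\qquad \widehat F_{\mathbf X}=\widehat F^0_{\mathbf X}+f^1,\qquad B=\epsilon^2n^2N.$$
An algorithm returns $w_{\rm priv}\in\mathcal W=\operatorname{dom}f^1\subseteq\mathbb R^d$. As in LGR, its error is $\mathbb E\|\mathcal G(w_{\rm priv})\|^2$, where
$$\mathcal G(w)=2\left[w-\operatorname{prox}_{f^1/2}\left(w-\tfrac12\nabla\widehat F^0_{\mathbf X}(w)\right)\right]$$
is the proximal gradient mapping.

**Contributions and Related Work:** We ask two questions.

> **Question 1.** By how much can a constraint such as $\|w\|_1\le R$ improve the ISRL-DP rate for non-convex losses?
>
> **Question 2.** Does the answer change if one trusted party holds all the data?

Our *first contribution*, in Section 2.1, is a dimension-free guarantee for the FedProx-SPIDER algorithm of LGR. If $\mathcal W$ has Gaussian width $\omega$, the error is $\widetilde O((\omega^2/B)^{2/5})$.

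Our *second contribution*, in Section 2.2, answers **Question 2**. With a trusted curator, non-convexity costs only logarithmic factors on the high-dimensional unit $\ell_1$ ball.

Our *third and main contribution*, in Section 3, answers **Question 1**: for $N\ge2$, no algorithm improves the exponent $2/5$. The lower bound of LGR has order $d/B$, uses a convex loss, and covers only symmetric, compositional algorithms. Ours uses non-convexity and places no structural restriction on the algorithm.

Earlier width-dependent results concern convex losses (Talwar et al., 2014), or are central-model upper bounds (Wang and Xu, 2019). Appendix A discusses these works and the origins of our techniques.

| Setting | Upper bound | Lower bound |
|---|---|---|
| LGR | $(d/B)^{2/3}$ | $d/B$ (unconstrained) |
| Unit $\ell_1$ ball, $N\ge2$, $d\ge B^{2/5}$ | $B^{-2/5}$ (Theorem 2.1) | $B^{-2/5}$ (Corollary 3.2) |
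| Unit $\ell_1$ ball, $N=1$, $d\ge B^{1/2}$ | $B^{-1/2}$ (Theorem 2.2) | $B^{-1/2}$ (Theorem 2.2) |

*Table 1: Squared gradient mapping, with logarithms omitted.*

### 1.1 Preliminaries

**Differential Privacy:** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(\mathbf X)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf X')\in S)+\delta$$
for every event $S$ and all databases differing in one record.

A federated algorithm produces a finite transcript $\Pi$, listed in a fixed order of speakers and ending with the output. Each message is drawn from a distribution determined by the earlier messages and the speaker's data. The algorithm is $(\epsilon,\delta)$-ISRL-DP if each silo's sequence of messages is $(\epsilon,\delta)$-DP, however the other parties behave.

Once the other parties' data and coins are fixed, $\Pi$ is a function of that silo's messages. Hence $\Pi$ is $(\epsilon,\delta)$-DP. This is the only privacy property our lower bounds use.

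**Notation and Assumptions:** The norm $\|\cdot\|$ is Euclidean, and $\lesssim$ hides absolute constants. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and all silos are available in every round. Define
$$|e|_{\mathcal W}=\sup_{u,v\in\mathcal W}\langle e,u-v\rangle,\qquad \omega=\mathbb E|g|_{\mathcal W},\quad g\sim\mathcal N(0,I_d).$$
The $\ell_1$ ball of radius $R$ has $\omega\le2R\sqrt{2\ln(2d)}$.

**Assumption 1.** Each $f^0(\cdot,x)$ is $1$-Lipschitz and $1$-smooth on $\mathcal W$. The function $f^1$ is proper, closed and convex.

Other Lipschitz and smoothness constants reduce to this case by rescaling. When $f^1$ is the indicator of $\mathcal W\ni0$, the minimax risk is
$$\mathcal R(\mathcal W)=\sup_{f^0}\ \inf_{\text{ISRL-DP algorithms}}\ \sup_{\mathbf X}\ \mathbb E\|\mathcal G(w_{\rm priv})\|^2 .$$
The outer supremum is over losses that satisfy Assumption 1 and $\widehat F_{\mathbf X}(0)-\inf\widehat F_{\mathbf X}\le1$ for all $\mathbf X$. Trivially, $\mathcal R(\mathcal W)\le1$.

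## 2 ALGORITHMS FOR CONSTRAINTS OF SMALL WIDTH

### 2.1 FedProx-SPIDER Without a Trusted Server

We use the full-batch form of the algorithm of LGR, which builds on Fang et al. (2018) and Arora et al. (2023).

**Algorithm 1 (FedProx-SPIDER).** For $t=0,\dots,T-1$:

1. If $q$ divides $t$, each silo sends its average gradient at $w_t$ plus $\mathcal N(0,\sigma_1^2I_d)$ noise. The server sets $h_t$ to the mean message.
2. Otherwise, each silo sends the change in its average gradient from $w_{t-1}$ to $w_t$, plus $\mathcal N(0,\sigma_2^2\|w_t-w_{t-1}\|^2I_d)$ noise. The server adds the mean message to $h_{t-1}$ to obtain $h_t$.
3. The server sets $w_{t+1}=\operatorname{prox}_{f^1/2}(w_t-h_t/2)$.

Return a uniformly random element of $w_0,\dots,w_{T-1}$.

**Theorem 2.1 (FedProx-SPIDER: Dimension-Free Bound).** *Grant Assumption 1. Suppose that $s=\omega^2\ln(1/\delta)/B\le1$, and that the public, possibly random, point $w_0$ satisfies $\mathbb E\widehat F_{\mathbf X}(w_0)-\inf\widehat F_{\mathbf X}\le\Delta\le1$. With suitable parameters, Algorithm 1 is $(\epsilon,\delta)$-ISRL-DP and*
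$$\mathbb E\|\mathcal G(w_{\rm priv})\|^2\lesssim(\Delta s)^{2/5}+s^{1/2}.$$

The proof, in Appendix C, charges a gradient error $e$ the amount $|e|_{\mathcal W}$ in place of $\|e\|^2$. The accumulated error is not Gaussian, because the noise variances depend on the trajectory. We control it as a stopped Brownian motion.

### 2.2 Warm Start With a Trusted Curator

**Theorem 2.2 (Trusted Curator).** *Let $N=1$ and let $\mathcal W$ be the unit $\ell_1$ ball. Then:*

1. $\mathcal R(\mathcal W)\lesssim\ln(3d)\ln(1/\delta)/(\epsilon n)$.
2. *If $d\ge\epsilon n$, $\delta\le n^{-4}$ and $\epsilon n$ exceeds an absolute constant, then $\mathcal R(\mathcal W)\gtrsim1/(\epsilon n)$, even for a convex quadratic loss.*

Part 1 uses the warm-start framework of Lowy, Ullman and Wright (2024). The exponential mechanism, run over sparse vectors, reduces the initial gap to $\widetilde O(B^{-1/4})$. This is exactly the gap at which the two terms of Theorem 2.1 agree. Part 2 is a standard mean-estimation argument, included for completeness.

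## 3 LOWER BOUNDS

Our lower bound applies to any set that is wide in a few directions and has a little room in many others. Put $k_0=\lceil C_0\ln(nN)\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.1 (ISRL-DP Lower Bound).** *Let $N\ge2$ and $\delta\le(nN)^{-4}$, and let $D$ be an integer with $k_0\le D\le B$. Suppose that the closed convex set $\mathcal W$ contains*
$$\left\{u+v:\ u\in E_1,\ v\in E_2,\ \|u\|\le8,\ \|v\|\le(D/B)^{1/3}\right\}$$
*for orthogonal subspaces $E_1,E_2$ of dimensions $k_0$ and $D$. Then $\mathcal R(\mathcal W)\gtrsim(D/B)^{2/3}$.*

**Corollary 3.2 ($\ell_1$ Balls).** *Let $N\ge2$, $\delta\le(nN)^{-4}$, $d\ge2k_0$ and $B\ge k_0$. Let $\mathcal W$ be the $\ell_1$ ball of radius $R\ge1$, and put*
$$\mathsf r=\min\{1,\ (d/B)^{2/3},\ (R^2/B)^{2/5}\}.$$
*Then*
$$\frac{\mathsf r}{\ln(nN)}\lesssim\mathcal R(\mathcal W)\lesssim\mathsf r\,\ln(2d)\ln(1/\delta).$$
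*If $R\ge16\sqrt{k_0}$, the lower bound holds without the logarithm.*

**Corollary 3.3 (Nuclear-Norm Balls).** *Let $N\ge2$, $\delta\le(nN)^{-4}$ and $k_0\le p\le B<p^{7/2}$. Let $\mathcal W$ be the set of $p\times p$ matrices of nuclear norm at most $16$. Then*
$$(p/B)^{2/5}\lesssim\mathcal R(\mathcal W)\lesssim(p\ln(1/\delta)/B)^{2/5}.$$

**Remark 3.1 (Near-Optimality).** Up to logarithms, an $\ell_1$ constraint gives no improvement on the bound of LGR until $d\approx R^{6/5}B^{2/5}$. Beyond that point, the risk stops growing with $d$. FedProx-SPIDER, suitably tuned, is nearly optimal in both regimes.

The proofs are in Appendix D. For target accuracy $\alpha\approx(D/B)^{1/3}$, the hard loss has a valley with $K\approx1/\alpha$ stages, and it is nearly stationary only at the end. The construction has three ingredients.

1. **Two scales.** Stage $t$ has a low-dimensional key $v_t\in E_1$. At that key, a gradient of size about $\alpha$ points toward a $D$-dimensional secret $\theta_t$. A move of length $O(\alpha)$ in that direction exposes the next key. Each stage therefore involves $D$ dimensions but needs very little room in them.
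2. **Decoys.** Two groups of silos each hold half of the valley, mixed with many false pieces. We show that a private protocol cannot make use of stage $t+1$ before revealing $\Omega(D)$ nats about stage $t$.
3. **An information budget.** Privacy allows only $O(\alpha^2B)$ such nats in total. Hence $KD\lesssim\alpha^2B$.

An $\ell_1$ ball has room for $D\approx R^2/\alpha^2$. This gives $\alpha^5\gtrsim R^2/B$, which is the exponent $2/5$.

## 4 CONCLUDING REMARKS AND OPEN QUESTIONS

Sparsity constraints remove the polynomial dimension dependence from private non-convex FL, and we have determined the resulting rate up to logarithms. On the unit $\ell_1$ ball, one party can match the convex rate and two parties cannot.

Two questions remain. Which geometric quantity determines the rate for an arbitrary convex set? Can the rate of Theorem 2.2 be attained in polynomial time? Appendix E lists the limitations of our results.

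# SUPPLEMENTARY MATERIAL

## A Further Discussion of Related Work

**Private stationary points:** LGR and Arora et al. (2023) obtain the exponent $2/3$. In the central model, Lowy, Ullman and Wright (2024) improve the squared gradient norm to $\widetilde O(d^{4/3}/(\epsilon n)^2)$ when $d<\epsilon n$. All these bounds are polynomial in $d$.

**Constraint geometry:** Talwar et al. (2014) bound private convex excess risk by the Gaussian width. Wang and Xu (2019) give width-dependent central-model upper bounds for the non-convex Frank–Wolfe gap and, under further assumptions, for a projected gradient. To our knowledge, the latter is defined through a mirror step and differs from the Euclidean mapping used here. Bassily et al. (2021) bound the population Frank–Wolfe gap on polytopes.

**Origins of the lower-bound tools:**

- Hidden valleys go back to Vavasis (1993); see also Hubáček and Yogev (2017).
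- A chain of about $1/\alpha$ estimation problems appears in the oracle lower bound of Arjevani et al. (2023).
- McGregor et al. (2010) separate two-party from central privacy, and Joseph et al. (2020) use pointer chasing in local privacy. Asi et al. (2026) show that selection, the step behind our warm start, is hard for noisy aggregation.
- The decoys adapt the product distribution for set disjointness of Babai et al. (1986). Their analysis is in the spirit of fingerprinting codes (Bun et al., 2014).
- Lemma B.1 combines Fisher-information contraction (Barnes et al., 2020; Cai et al., 2024) with the log-Sobolev method of Aras et al. (2019).

## B Differential Privacy Building Blocks

We use the following published facts.

- **Gaussian mechanism** (Bun and Steinke, 2016). Noise $\mathcal N(0,\sigma^2I)$ on a query of sensitivity $S$ gives $S^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. A total of $\epsilon^2/(8\ln(1/\delta))$ implies $(\epsilon,\delta)$-DP when $\epsilon\le2\ln(1/\delta)$.
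- **Exponential mechanism** (McSherry and Talwar, 2007). Given $m$ scores of sensitivity $S$, there is an $\epsilon$-DP selection with expected suboptimality $O(S\ln(2m)/\epsilon)$.
- **Log-Sobolev inequality.** The uniform law on a box with sides at most $2$ satisfies $\operatorname{Ent}(g^2)\le\frac4\pi\mathbb E\|\nabla g\|^2$. This follows from the Gaussian inequality of Gross (1975) by applying the normal distribution function to each coordinate.
- **Mecke's formula** (Last and Penrose, 2017). A Poisson process $\mathcal P$ of intensity $\mu$ satisfies $\mathbb E\sum_{e\in\mathcal P}g(e,\mathcal P)=\int\mathbb E\,g(e,\mathcal P\cup\{e\})\,\mu(de)$ for $g\ge0$.

Our hard instances have countable data domains, so every message has a density with respect to a data-independent kernel. The density of a transcript prefix is therefore a product with one factor for each silo's data. We call this the *product property*. It implies that groups of silos with independent data remain independent given the transcript.

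**Lemma B.1 (Information Budget).** *Let $\vartheta$ be uniform on a box in $[-1,1]^J$. Suppose that at most $m$ records per silo contain a vector in $\{\pm1\}^J$, and that everything else in the database is fixed. Given $\vartheta$, all signs are independent. Each vector has mean $\gamma\vartheta$ or $\gamma(\vartheta_0-\vartheta)$, where $\vartheta_0$ is fixed, and all means lie in $[-\frac12,\frac12]^J$. Then*
$$I(\vartheta;\Pi)\le6Nm^2\gamma^2(\epsilon^2+\delta J).$$

*Proof.* Fix $\vartheta$. The score $S_x$ of a record $x$ has independent, centered coordinates bounded by $2\gamma$. Put $\widehat S_i=\sum_{x\text{ in silo }i}\mathbb E[S_x\mid\Pi]$ and $V_i=\mathbb E\|\widehat S_i\|^2$. The score of $\Pi$ is $\sum_i\widehat S_i$. By the product property these summands are orthogonal, so the Fisher information has trace $\sum_iV_i$.

We have $V_i=\sum_x\mathbb E\langle\widehat S_i(\Pi),S_x\rangle$, and each inner product is bounded by $4m\gamma^2J$. Let $\Pi'$ be the transcript when record $x$ is resampled. Then $\langle\widehat S_i(\Pi'),S_x\rangle$ has mean zero and second moment at most $4\gamma^2V_i$. Applying DP to the positive and negative parts gives
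$$\mathbb E\langle\widehat S_i(\Pi),S_x\rangle\le(e^\epsilon-1)\,2\gamma\sqrt{V_i}+8\delta m\gamma^2J.$$
Summing over $x$ and solving gives $V_i\le16m^2\gamma^2(\epsilon^2+\delta J)$.

Finally, apply the log-Sobolev inequality to the square root of the transcript density, as a function of $\vartheta$, and integrate over transcripts. This gives $I(\vartheta;\Pi)\le\frac1\pi\mathbb E\sum_iV_i$. ∎

## C Supplemental Material for Section 2

### C.1 Proof of Theorem 2.1

Put $x^2=(\Delta s)^{2/5}+s^{1/2}$, $q=\lceil1/x\rceil$ and $T=\max\{q,\lceil\Delta/x^2\rceil\}$. Since $s\le x^4$ and $s\Delta\le x^5$, we have $sT\lesssim x^3$. Choose
$$\sigma_1^2=\frac{32\lceil T/q\rceil\ln(1/\delta)}{\epsilon^2n^2},\qquad\sigma_2^2=\frac{32T\ln(1/\delta)}{\epsilon^2n^2}.$$

**Privacy:** The two kinds of message have sensitivities $2/n$ and $2\|w_t-w_{t-1}\|/n$. The zCDP parameters therefore sum to at most $\epsilon^2/(8\ln(1/\delta))$, as in LGR.

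**Utility:** Let $e_t=h_t-\nabla\widehat F^0_{\mathbf X}(w_t)$. This is a sum of spherical Gaussians, each with a variance determined by the past. We may therefore realize it as $\mathbf B_{V_t}$, where $\mathbf B$ is a standard Brownian motion and
$$V_t=\frac1N\Big(\sigma_1^2+\sigma_2^2\sum_{j=q\lfloor t/q\rfloor+1}^t\|w_j-w_{j-1}\|^2\Big)$$
is a stopping time. With $v=\mathbb EV_t$,
$$|e_t|_{\mathcal W}\le\sum_{j\ge0}\mathbf 1\{V_t>jv\}\sup_{0\le u\le v}|\mathbf B_{jv+u}-\mathbf B_{jv}|_{\mathcal W}.$$
Each supremum is independent of its indicator and has mean at most $2\omega\sqrt v$, by Lévy's inequality. The indicators have total mean at most $2$. Hence $\mathbb E|e_t|_{\mathcal W}\le4\omega\sqrt{\mathbb EV_t}$.

Let $\bar e$ and $\bar m$ be the averages over $t<T$ of $\mathbb E|e_t|_{\mathcal W}$ and $\mathbb E\|w_{t+1}-w_t\|^2$. By Jensen's inequality,
$$\bar e\lesssim\sqrt{sT/q}+\sqrt{sTq\,\bar m}\lesssim x^2+x\sqrt{\bar m}.$$
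Smoothness and the optimality condition of the proximal step give
$$\widehat F_{\mathbf X}(w_{t+1})\le\widehat F_{\mathbf X}(w_t)-\tfrac32\|w_{t+1}-w_t\|^2+|e_t|_{\mathcal W}.$$
Thus $\bar m\le\Delta/T+\bar e$. Together, these bounds give $\bar m,\bar e\lesssim x^2$.

Let $\widehat w_{t+1}$ be the proximal step taken with the exact gradient. Firm non-expansiveness gives $\|w_{t+1}-\widehat w_{t+1}\|^2\le\frac12|e_t|_{\mathcal W}$. Therefore $\mathbb E\|\mathcal G(w_{\rm priv})\|^2\le8\bar m+4\bar e\lesssim x^2$. ∎

### C.2 Proof of Theorem 2.2

**Part 1.** We may assume that the claimed bound is below a small constant. We use Maurey's sampling argument. A minimizer is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_d\}$. The average of $j$ independent copies has mean squared distance at most $1/j$ from it. By smoothness, one of the at most $(2d+1)^j$ possible averages has suboptimality at most $1/(2j)$.

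Run the exponential mechanism on these averages, with budget $\epsilon/2$ and score $\widehat F_{\mathbf X}(0)-\widehat F_{\mathbf X}(w)$. The sensitivity is $2/n$. For $j=\lceil\sqrt{\epsilon n/\ln(3d)}\rceil$, the expected gap is $\Delta\lesssim\sqrt{\ln(3d)/(\epsilon n)}$. Now apply Theorem 2.1 with budget $(\epsilon/2,\delta)$.

**Part 2.** Take $f^0(w,x)=\frac14\|w-x\|^2$, $D=\lfloor\epsilon n\rfloor$ and $m=\lfloor\sqrt D/(2\epsilon)\rfloor$. Draw $\vartheta$ uniformly from $[-1,1]^D$. Let $m$ records be $D^{-1/2}$ times independent sign vectors of mean $\vartheta/2$, and let the other records be zero. The average record $\bar x$ satisfies $\|\bar x\|_1\le1/2$, so $\mathcal G(w)=(w-\bar x)/2$ on $\mathcal W$.

Lemma B.1 gives $I(\vartheta;\Pi)\le3D/4$. By the Gaussian maximum-entropy bound, every estimator of $\vartheta$ has mean squared error at least $D/20$. The vector $(2n\sqrt D/m)\bar x$ has mean squared error at most $4D/m$. For large $m$, the triangle inequality gives $\mathbb E\|w_{\rm priv}-\bar x\|^2\gtrsim m^2/n^2\gtrsim1/(\epsilon n)$. ∎

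## D Supplemental Material for Section 3

Notation in this appendix is local. Set $r=e^{-18}$ and $c=r/100$. We choose further absolute constants in this order: $C$ large, $\eta$ small, $A$ large, $C'$ large, $c'$ small, $c_1$ small, and $C_0$ large. Put
$$Z=nN,\quad k=\lfloor k_0/4\rfloor,\quad\alpha=c_1(D/B)^{1/3},\quad a=A\alpha,\quad K=\lfloor\eta/(24C\alpha)\rfloor.$$
Since $k_0\le D\le B\le Z^2$, we may assume that $\alpha$ is small, $Z$ is large, $2\le K\le Z^{2/3}$, and $e^k\ge Z^{20}$.

### D.1 A two-scale valley

We need four elementary functions.

- The step $\psi(x)$ equals $\sin^2(\pi x/2)$ on $[0,1]$, is $0$ for $x<0$, and is $1$ for $x>1$. It satisfies $\psi'=\pi\sqrt{\psi(1-\psi)}$.
- The bump $\phi(u)=\psi(2-\|u\|/r)$ is $1$ for $\|u\|\le r$ and $0$ for $\|u\|\ge2r$. It satisfies $\|\nabla\phi\|=\frac\pi r\sqrt{\phi(1-\phi)}$.
- The Huber function $H(u)$ is $\|u\|^2/2$ for $\|u\|\le3$ and $3\|u\|-9/2$ otherwise.
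- The clipping map is $\operatorname{cl}(u)=b(\|u\|)u/\|u\|$. Here $b$ is fixed, smooth and compactly supported, with $b(x)=x$ on $[0,3]$ and $|b'|\le1$.

A *landscape* consists of finite sums
$$(W_t,Q_t,P_t)(u)=\sum_v\phi(u-v)\,(\ell_v,q_v,p_v)\in\mathbb R\times\mathbb R^k\times\mathbb R^D\qquad(u\in\mathbb R^k,\ 1\le t\le K),$$
$$Y_t(\zeta)=\sum_\theta\phi(\zeta-\theta)\,y_\theta\in\mathbb R^k\qquad(\zeta\in\mathbb R^D,\ 1\le t<K).$$
Within each sum, the centers have norm at most $1$ and are more than $4r$ apart. We require $0\le\ell_v\le1$, $\|q_v\|,\|y_\theta\|\le2$ and $\|p_v\|\le1/a$. Set $W_0\equiv1$, $P_0\equiv0$ and $Y_0\equiv0$.

A landscape is *planted* along centers $v_1=0,\theta_1,v_2,\dots,\theta_{K-1},v_K$ if:

- $W_t(v_t)=1$, and $W_t\le1/2$ at its other centers;
- $\|P_t\|\le2$ everywhere;
- for $1\le t<K$, the vectors $P_t(v_t)-\theta_t$, $\ Y_t(\theta_t)-v_{t+1}$ and $Q_{t+1}(v_{t+1})-v_t$ have norm at most $r/10$.

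Thus $P$ and $Y$ point forward along the chain, and $Q$ points backward.

The variables are a clock $\tau\in[-1,2K+1]$ and
$$\mathbf w=(y,w^0,w^1,\xi)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^D.$$
Let $\lambda_t=\psi(\tau-2t+1)$ for $1\le t\le K$, with $\lambda_0=1$ and $\lambda_{K+1}=0$. Let $\tilde\lambda_t=\psi(\tau-2t)$ for $0<t<K$, with $\tilde\lambda_0=1$ and $\tilde\lambda_K=0$. Define
$$\chi_t=\lambda_t-\lambda_{t+1},\qquad\mu_t=\tilde\lambda_t-\tilde\lambda_{t+1},\qquad h_t=\sqrt{a^2+(1-a^2)\lambda_t},\qquad u_t=w^{t\bmod2}/h_t.$$
Both $(\chi_t)$ and $(\mu_t)$ are partitions of unity, and $h_t=1$ on the support of $\mu_t$.

*Transition $t$* is the interval $2t+1<\tau<2t+2$, for $0\le t<K$. There, $\mu_t=1$, $\chi_{t+1}=\lambda_{t+1}$ and $\chi_t=1-\lambda_{t+1}$. Outside the transitions, a single $\chi_t$ equals $1$.

Put $U=\sum_{t=0}^K\chi_tW_t(u_t)$ and
$$\begin{aligned}S_t={}&\alpha\big[H(u_t)-\lambda_{t+1}\langle Q_{t+1}(u_{t+1}),\operatorname{cl}(u_t)\rangle\big]\\&+\alpha\big[h_{t+1}H(u_{t+1})-a\langle Y_t(\xi/a),\operatorname{cl}(u_{t+1})\rangle\big]\\&+a\big[aH(\xi/a)-\langle P_t(u_t),\operatorname{cl}(\xi)\rangle\big].\end{aligned}$$
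The valley is
$$\Phi(\tau,\mathbf w)=\psi(y)(1-\eta-U)+C\alpha\tau\,(1-2\psi(y))+\alpha H(y-\tfrac12)+\sum_{t=0}^{K-1}\mu_tS_t.$$
It depends affinely on the maps $W,Q,P,Y$. Descent moves the clock forward when the current keys are correct, and backward when $U$ is small. The scale $h_{t+1}$ enlarges a displacement of size $a$ into the next key.

Let $\Omega(\mathbf w)=\alpha H(y-\frac12)+\alpha H(w^0)+\alpha H(w^1)+a^2H(\xi/a)$.

**Lemma D.1 (Regularity).** *For every landscape, $\Phi-\Omega$ is bounded, Lipschitz and smooth, with absolute constants.*

*Proof.* The identity for $\psi'$ gives
$$\lambda_t\le h_t^2,\qquad|\lambda_t'|\le\pi h_t,\qquad|h_t'|\le\pi/2,\qquad|h_t''|\lesssim1/h_t.$$
Hence a bump or clipping map evaluated at $u_t$ has first derivatives $O(1/h_t)$ and second derivatives $O(1/h_t^2)$, almost everywhere and in operator norm. Whenever $h_t<1$, such a map is multiplied by $\lambda_t$ or by $\alpha a\le h_t^2$. Likewise, $Y_t(\xi/a)$ is multiplied by $\alpha a\le a^2$. The map $aP_t$ has bounded coefficients and is used only where $h_t=1$.

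The function $h_tH(w/h_t)-H(w)$ and its first derivatives are bounded, and its second derivatives are $O(1/h_t)$. It is multiplied by $\alpha\le h_t$. Finally, $|2C\alpha\tau|\le\eta/4$, all terms are $C^1$, and only boundedly many are nonzero at any point. ∎

For a planted landscape, the gradient points outward far from the origin:
$$\begin{gathered}\text{the radial derivative of }\Phi\text{ in a block is at least }\alpha/2\\ \text{if that block satisfies }|y|\ge1,\ \ \|w^j\|\ge3\ \text{ or }\ \|\xi\|\ge3a.\end{gathered}\tag{1}$$
For $y$ this is immediate. For the other blocks, the bumps vanish there, the Huber term has slope $3$, and the competing inner product has slope at most $2$. In transition $t$, the same reasoning applies as soon as $\|u_{t+1}\|\ge3$. The function $\Omega$ also satisfies (1).

**Lemma D.2 (No Early Stationary Points).** *Let the landscape be planted. Suppose that $\|\nabla_{\mathbf w}\Phi\|\le c\alpha$, that $\partial_\tau\Phi\le\alpha$ if $\tau>0$, and that $\partial_\tau\Phi\ge-\alpha$ if $\tau<2K$. Then $\|w^{K\bmod2}-v_K\|<2r$.*

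*Proof.* In this proof, $O(\cdot)$ may depend on $r$ but not on $C$, $\eta$ or $A$. We use $a^2\ll\alpha$. Write $p=\psi(y)$ and $W_i=W_i(u_i)$. By (1), we have $\|w^j\|<3$ and $\|\xi\|<3a$, and also $\|u_{t+1}\|<3$ in transition $t$. Note that $W_i>1/2$ forces $\|u_i-v_i\|<2r$ for $i\ge1$.

**Step 1: the switch and the clock.** The bound on $\partial_y\Phi$ forces $0<y<1$, where
$$\partial_y\Phi=\pi\sqrt{p(1-p)}\,(1-\eta-U-2C\alpha\tau)+\alpha(y-\tfrac12).$$
If $U\le1-2\eta$, this gives $y\le\frac12+c$ and $p(1-p)=O(\alpha^2/\eta^2)$. The case $U\ge1-\eta/2$ is symmetric. Hence
$$U\le1-2\eta\ \Rightarrow\ p\le\alpha,\qquad\qquad U\ge1-\eta/2\ \Rightarrow\ p\ge1-\alpha.\tag{2}$$
Put $\dot U=\pi\sqrt{\chi_t\chi_{t+1}}\,(W_{t+1}-W_t)$ in transition $t$, and $\dot U=0$ elsewhere. Then
$$\partial_\tau\Phi=C\alpha(1-2p)-p\dot U+O(\alpha).\tag{3}$$
Outside the transitions, the remainder is $\sum_t\mu_t'S_t=O(\alpha)$. In transition $t$, differentiate with $u_{t+1}$ held fixed. The derivative of $S_t$ is then $O(\alpha)$, and the change of variables contributes at most $|h_{t+1}'|\,\|u_{t+1}\|\,c\alpha=O(\alpha)$.

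If $\tau\le1$, then $U=1$, and (2) and (3) contradict $\partial_\tau\Phi\ge-\alpha$. So $\tau>1$. Now (3) and $\partial_\tau\Phi\le\alpha$ give $p\ge C\alpha/5\ge12\alpha$. By (2),
$$1-U=\sum_i\chi_i(1-W_i)\le2\eta.\tag{4}$$
If $\tau\ge2K$, this proves the lemma. Suppose instead that $1<\tau<2K$. Then
$$p\dot U=C\alpha(1-2p)+O(\alpha).\tag{5}$$
Steps 2 and 3 prove that, for every $i$,
$$p\sqrt{\chi_i(1-W_i)}=O(\alpha).\tag{6}$$
This is trivial if $i=0$ or $\chi_i=0$. Outside the transitions, the gradient in the active block is $-p\nabla\phi(u_i-v_i)+O(\alpha)$, which gives (6). So consider transition $t$ and $i\in\{t,t+1\}$ with $i\ge1$.

**Step 2: the pointers.** Let $v$ be the center of $W_i(\cdot)$ nearest to $u_i$. The bound on the gradient in $u_i$ reads
$$\big\|-\chi_i\tilde p\,\nabla\phi(u_i-v)+\alpha h_i(u_i-g_i)\big\|\le2c\alpha h_i,\tag{7}$$
where
$$g_t=\lambda_{t+1}Q_{t+1}(u_{t+1}),\qquad g_{t+1}=(a/h_{t+1})\,Y_t(\xi/a),\qquad|\tilde p-p\ell_v|\le6\alpha.$$
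For $i=t$ we absorbed an $O(a^2)$ term coming from $P_t$. In particular, $|\tilde p|\le2p$, and $\tilde p\ge p/2$ if $v=v_i$.

Call $i$ *light* if $\chi_i\le rh_i^2/10$. We claim that a light index satisfies $\|g_i-v_i\|\le r/2$.

- Let $i=t$. By (4), $\lambda_{t+1}W_{t+1}\ge1-r/10-2\eta$. Also $g_t=\lambda_{t+1}W_{t+1}Q_{t+1}(v_{t+1})$, and the claim follows.
- Let $i=t+1$. If $t=0$, then $g_1=0=v_1$. Otherwise (4) gives $W_t\ge1-3\eta$. Since $\nabla_\xi\Phi=a(\xi/a-P_t(u_t))+O(\alpha)$,
$$\|\xi/a-\theta_t\|\le r/10+3\eta+O(1/A)\le r.$$
Thus $Y_t(\xi/a)=Y_t(\theta_t)$. Finally, $1-a/h_{t+1}\le\lambda_{t+1}/h_{t+1}^2\le r/10$, and the claim follows.

**Step 3: both keys are correct.** Suppose that $W_i\le1/2$. By (4), $\chi_i\le4\eta$, and the other active index has $W\ge1-3\eta$. So $|\dot U|\ge\sqrt{\chi_i}$, and (5) gives $p\sqrt{\chi_i}\le2C\alpha$.

- If $i=t$, then $h_i=1$ and $p\chi_i\le4C\alpha\sqrt\eta$.
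- If $i=t+1$, then $\dot U<0$, so (5) gives $p\ge1/3$. Hence $\chi_i\le36C^2\alpha^2$, while $h_i\ge A\alpha$.

In both cases, our choices of $\eta$ and $A$ make $i$ light and bound the first term in (7) by $c\alpha h_i$. Then $\|u_i-v_i\|\le3c+r/2<r$, so $W_i=1$. This is a contradiction.

Therefore $W_i>1/2$ and $v=v_i$. If $i$ is light and $\|u_i-v_i\|>r$, the vector in (7) has a component of at least $\alpha h_ir/2$ along $u_i-v_i$, which is impossible. So a light index has $W_i=1$. If $i$ is not light, (7) gives
$$p\chi_i\sqrt{1-W_i}=O(\alpha h_i)=O(\alpha\sqrt{\chi_i}).$$
This proves (6).

**Step 4: contradiction.** By (6), $p|\dot U|=O(\alpha)$. Then (5) gives $1/4\le p\le3/4$. Using (6) again, $1-U=O(\alpha^2)$, so (2) gives $p\ge1-\alpha$. These conclusions are incompatible. ∎

### D.2 Fitting the valley into the constraint set

The clock has length of order $1/\alpha$, so we wind it into a ball.

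Choose $J=O(\ln K)$ frequencies $\varpi_j\in[1,2]$ such that $J^{-1}\sum_j\cos(\varpi_jx)\le0.99$ for all $1\le x\le2K+2$. Independent uniform frequencies work with positive probability: the mean is at most $0.96$, and we apply Hoeffding's inequality on a grid of mesh $1/200$.

Let $\beta$ be a fixed smooth nondecreasing function that is $0$ for $\tau\le1$ and $1$ for $\tau\ge2$. Define
$$\Gamma(\tau)=\Big(\arctan\tau+\frac\tau{2K},\ \ \frac{\beta(\tau)}{\sqrt J}\,(\cos\varpi_j\tau,\sin\varpi_j\tau)_{j\le J}\Big).$$
On $[-1,2K+1]$, this curve has norm at most $4$, and its first three derivatives are bounded. Moreover,
$$\|\Gamma(\tau)-\Gamma(\tau')\|\gtrsim\min\{1,|\tau-\tau'|\}.$$
Use the first coordinate if $\min(\tau,\tau')\le2$, and the others otherwise. Also, $\Gamma([0,1])$ is a segment starting at $0$, and $\langle\Gamma,\Gamma'\rangle\gtrsim1/K\ge\alpha$ for $\tau\ge1$.

Let $\varrho(z)=\operatorname{dist}(z,\Gamma([0,2K]))$, and let $\rho$ be a small absolute constant. If $\varrho(z)<4\rho$, the parameters with $\|z-\Gamma(\tau)\|<4\rho$ lie in an interval of length $O(\rho)$. On that interval $\|z-\Gamma(\tau)\|^2$ is strongly convex, so it has a unique minimizer $\tau(z)$. By the implicit function theorem,
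$$\nabla\tau=\frac{\Gamma'}{\|\Gamma'\|^2-\langle z-\Gamma,\Gamma''\rangle},$$
and $\tau(z)$ has bounded first and second derivatives.

The nearest point of $\Gamma([0,2K])$ is $\Gamma(\bar\tau)$, where $\bar\tau$ is $\tau(z)$ clipped to $[0,2K]$. We have $\langle\nabla\tau,\Gamma'(\bar\tau)\rangle\ge1/2$, and
$$\langle z-\Gamma(\bar\tau),\Gamma'(\bar\tau)\rangle\ \text{ is }\ge0\text{ if }\bar\tau>0,\ \text{ and is }\le0\text{ if }\bar\tau<2K.\tag{8}$$

Introduce one more scalar $y'$, and put
$$\Theta=\psi(2-\varrho/\rho),\qquad\Xi=\psi(4y'-1)\,\psi(3-\varrho/\rho),\qquad E=\psi(y')(\tfrac12-\Theta)+H(y'-\tfrac12),$$
$$F(z,y',\mathbf w)=C'E+\Xi\,\Phi(\tau(z),\mathbf w)+(1-\Xi)\big(H(z)+\Omega(\mathbf w)\big).$$
By Lemma D.1, $F$ is Lipschitz and smooth with absolute constants. It differs by a bounded amount from $C'H(y'-\frac12)+H(z)+\Omega$, which is nonnegative and bounded at the origin. It is still affine in the landscape.

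**Lemma D.3.** *If the landscape is planted and $\|\nabla F\|\le c'\alpha$, then $\|w^{K\bmod2}-v_K\|<2r$.*

*Proof.* The vector $\nabla_zE$ vanishes if $\varrho\ge2\rho$. Otherwise it is a nonnegative multiple of $z-\Gamma(\bar\tau)$.

Suppose that $y'\le1/4$. Then $\nabla_zF=C'\nabla_zE+\nabla H(z)$, and there are three cases.

- If $\varrho\ge2\rho$, then $\|z\|\ge2\rho$, so $\|\nabla_zF\|\ge2\rho$.
- If $\varrho<2\rho$ and $\bar\tau\ge1$, then (8) gives $\langle\nabla_zF,\Gamma'(\bar\tau)\rangle\gtrsim\alpha$.
- If $\varrho<2\rho$ and $\bar\tau<1$, then $\Gamma(\bar\tau)$ is the projection of $z$ onto a segment containing $0$. Hence $\langle\nabla_zE,z\rangle\ge0$, which forces $\|z\|\le c'\alpha$. Then $\Theta=1$ and $\partial_{y'}F\le-C'/4$.

Each case contradicts the hypothesis, so $y'>1/4$.

The $(z,y')$-gradient of $F-C'E$ is bounded independently of $C'$. Hence $\|\nabla E\|=O(1/C')$. The $z$-component then gives $\Theta\le0.1$ or $\Theta\ge0.9$. Recall that $\psi'\ge1$ on $[\frac14,\frac34]$. If $\Theta\le0.1$, then $\partial_{y'}E\ge0.15$. If $\Theta\ge0.9$ and $y'\le3/4$, then $\partial_{y'}E\le-0.15$. So $\Theta\ge0.9$ and $y'>3/4$.

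Near this point, $F=C'E+\Phi(\tau(z),\mathbf w)$. Taking the inner product of $\nabla_zF$ with $\Gamma'(\bar\tau)$ and using (8) verifies the clock conditions of Lemma D.2. The condition on $\nabla_{\mathbf w}\Phi$ is immediate. ∎

Place $\xi$ in $E_2$, and place the other $2k+2J+3\le k_0$ coordinates in $E_1$. Let $\mathcal E$ be the subspace used. Decompose $w=w_\parallel+w_\perp$ along $\mathcal E$ and its orthogonal complement, and put $\bar F(w)=F(w_\parallel)+H(w_\perp)$. Let $C_*$ be a large absolute constant, fixed in Appendix D.3.

**Lemma D.4.** *Suppose that $\widehat F^0_{\mathbf X}=\bar F/C_*$ for a planted landscape, and that $\|\mathcal G(w)\|\le c'\alpha/(4C_*)$. Then $\|w^{K\bmod2}-v_K\|<2r+\alpha$.*

*Proof.* Let $w^+=w-\mathcal G(w)/2$. The vector $\nu=C_*\mathcal G(w)-\nabla\bar F(w)$ is an outward normal to $\mathcal W$ at $w^+$. By smoothness, $g=\nabla\bar F(w^+)+\nu$ has norm at most $c'\alpha/2$. For every $w'\in\mathcal W\cap\mathcal E$,
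$$\langle\nu_\parallel,w'-w^+_\parallel\rangle\le\langle\nu_\perp,w^+_\perp\rangle=\langle g_\perp-\nabla H(w^+_\perp),w^+_\perp\rangle\le\|g\|^2/4.\tag{9}$$

Let $\mathcal D\subset\mathcal E$ be the set where $\|z\|\le5$, $|y|,|y'|\le1$, $\|w^j\|\le3$ and $\|\xi\|\le3a$. Its $2\alpha$-neighborhood in $\mathcal E$ lies in $\mathcal W$, by the hypothesis of Theorem 3.1. Whenever a block lies outside its ball, the radial derivative of $F$ in that block is at least $\alpha/2$. This follows from (1), and directly for $z$ and $y'$.

Take $w'$ in (9) to be the projection of $w^+_\parallel$ onto $\mathcal D$. This gives
$$(\alpha/2-\|g\|)\operatorname{dist}(w^+_\parallel,\mathcal D)\le\|g\|^2/4,$$
so the distance is at most $\alpha$. We may therefore take for $w'$ any point of $\mathcal E$ within $\alpha$ of $w^+_\parallel$. This gives $\|\nu_\parallel\|\le\|g\|^2/(4\alpha)\le\|g\|$. Hence $\|\nabla F(w^+_\parallel)\|\le c'\alpha$, and Lemma D.3 applies. ∎

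### D.3 The loss and the random database

Form two *sides*, $+$ and $-$, each with $N'=\lfloor N/2\rfloor$ silos. Number the $M=nN'$ records on each side. A leftover silo receives empty records. Let $\mathcal C_j=[-1,1]^j/\sqrt j$.

**True items.** Independently and uniformly, draw $\theta_t^\pm\in\mathcal C_D$ and $\zeta_t\in\mathcal C_k$ for $1\le t\le K$, and $v_t^\pm\in\mathcal C_k$ for $2\le t\le K$. We call these the *chain variables*. Put $v_0=v_1=0$ and
$$\theta_t=\tfrac12(\theta_t^++\theta_t^-),\qquad v_t=\tfrac12(v_t^++v_t^-).$$
Each side has true items with indices $j=1,\dots,2K-1$:
$$e^\pm_{2t-1}=(v_t,\ v_{t-1}\pm\zeta_t,\ \theta_t^\pm),\qquad e^\pm_{2t}=(\theta_t,\ v^\pm_{t+1}).$$
The first entry of an item is its *location*, whose dimension we denote by $d_j\in\{k,D\}$. True items have *level* $M$.

**Decoys.** Let $\nu_j$ be the uniform law on $\mathcal C_k\times2\mathcal C_k\times\mathcal C_D$ for odd $j$, and on $\mathcal C_D\times\mathcal C_k$ for even $j$. For each side, index $j$ and level $0,\dots,M$, draw an independent Poisson process of items with intensity $\Lambda_j\nu_j$, where $\Lambda_j=e^{7d_j}$.

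**Records.** Let $m=\lceil2an\rceil\le n$ and $\gamma=an/m\le1/2$. Record $i$ on a side stores that side's items of level at least $i$, as one unordered list per index. It does not store levels or say which items are true. Two changes are made on storage.

1. The last entry $\theta$ of each odd-index item is replaced by a fresh vector $p$. In the first $m$ records of a silo, $p\in\{\pm D^{-1/2}\}^D$ has independent coordinates and mean $\gamma\theta$. In the other records, $p=0$.
2. All other entries are rounded toward zero on a fixed finite grid, with error at most $r/100$ in norm.

The data domain is the countable set of all such finite lists.

**The loss.** A record $x$ defines a landscape. A stored item $(v,q,p)$ of index $2t-1$ contributes $\phi(\cdot-v)(1,q,p/a)$ to $(W_t,Q_t,P_t)$. A stored item $(\theta,v')$ of index $2t$ contributes $\phi(\cdot-\theta)v'$ to $Y_t$. If two locations of the same index are within $4r$, we use the empty landscape instead. Let $\bar F_x$ be the resulting function, and define
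$$f^0(\cdot,x)=\frac1{C_*}\Big[\bar F_\emptyset+\frac{nN}{2M}\big(\bar F_x-\bar F_\emptyset\big)\Big].$$
Since $nN/(2M)\le3/2$, a large absolute constant $C_*$ makes this loss $1$-Lipschitz and $1$-smooth on $\mathbb R^d$, with initial gap at most $1$.

**Lemma D.5.** *With probability at least $0.9$, we have $\widehat F^0_{\mathbf X}=\bar F/C_*$ for a landscape planted along the rounded points $v_1,\theta_1,\dots,v_K$.*

*Proof.* A ball of radius $5r$ occupies at most a fraction $(11r)^{d_j}$ of $\mathcal C_{d_j}$. Count the common true location of the two sides once, and ignore level $0$. The expected number of pairs of index-$j$ locations within $5r$ is at most
$$(Z\Lambda_j+1)^2(11r)^{d_j}\le4Z^2e^{-d_j}.$$
So, with probability at least $0.95$, there is no such pair for any $j$.

On this event, averaging the $2M$ record landscapes gives a landscape. By affinity, its function is $C_*\widehat F^0_{\mathbf X}$. The map $W_t$ equals $1$ at the true location and is at most $1/2$ at the decoys. The conditions on $Q$ and $Y$ hold up to rounding.

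At the true location, $P_t$ has mean $\theta_t$. At a decoy, its mean has norm at most $1/2$. In both cases the coordinates are independent and sub-Gaussian, with variance proxy at most $1/(2N'm\gamma^2D)$. Put $x=an\sqrt N\ge c_1\sqrt D$. Then $N'm\gamma^2\ge\min\{x,x^2\}/12$, which is as large as we wish by the choice of $C_0$. Hence each deviation exceeds $r/20$ with probability at most $e^{-8D}$. The expected number of centers concerned is at most $K(Ze^{7k}+1)$, and a union bound completes the proof. ∎

### D.4 Private protocols cannot skip stages

Fix an ISRL-DP algorithm. The next lemma says that its transcript rules out very few possible extra items.

Fix one side, an index $j$, and any deterministic collection of level-$M$ items on the two sides. Build the database from these items and the decoys. Let $R_i(e)$ be the likelihood ratio of the first $i$ messages when an extra item $e$, of index $j$ and level $M$, is given to the chosen side.

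By the product property, $R_i(e)$ does not depend on the other side's items, and it changes only when the chosen side speaks. Without the extra item, it is a nonnegative supermartingale. Write the subscript $\infty$ for the end of the transcript, and put
$$\mathcal L_i=\Big\{e:\ \min_{i'\le i}R_{i'}(e)<1-1/Z\Big\}.$$

**Lemma D.6.** *Without the extra item, $\mathbb P\big(\nu_j(\mathcal L_\infty)>Z^{10}/\Lambda_j\big)=O(1/Z)$.*

*Proof.* Drop the index $j$. Let $\kappa=1/(2Z)$ and $\mathcal L=\{e:R_\infty(e)<1-\kappa\}$. Let $\mathsf E$ be the event $\Lambda\nu(\mathcal L)\ge Z^8$. We first show that $\mathbb P(\mathsf E)=O(Z^{-2})$.

Let $n_s$ count the level-$s$ decoys of this side and index that lie in $\mathcal L$. Level-$0$ decoys are independent of the transcript. By Chebyshev's inequality,
$$\mathbb P\big(\mathsf E,\ n_0<(1-\kappa/4)\Lambda\nu(\mathcal L)\big)=O(Z^{-6}).$$

For $1\le s\le M$, consider the event
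$$n_{s-1}\ge Z^8/2\quad\text{and}\quad n_s<\Big(1-\frac\kappa{4M}\Big)n_{s-1}.$$
Sample a vector $p$ in advance for every pair of a record and an odd-index item. Condition on all randomness in the database except how the union of these two levels is split between them. The split consists of independent fair coins, and it affects only record $s$.

If the transcript came from an independent split, then $n_{s-1}-n_s$ would be a sum of $n_{s-1}+n_s$ fair signs. By Chebyshev's inequality, the event would have probability $O(M^2/(\kappa^2Z^8))=O(Z^{-4})$. By DP, its actual probability is at most $O(Z^{-4})+\delta=O(Z^{-4})$.

Chaining over $s$, we get $n_M\ge(1-\kappa/2)\Lambda\nu(\mathcal L)$ on $\mathsf E$, except with probability $O(Z^{-3})$. On the other hand, Mecke's formula gives
$$\mathbb E\Big[\frac{\mathbf 1_{\mathsf E}\,n_M}{\Lambda\nu(\mathcal L)}\Big]=\mathbb E\Big[\frac{\mathbf 1_{\mathsf E}}{\nu(\mathcal L)}\int_{\mathcal L}R_\infty\,d\nu\Big]\le(1-\kappa)\,\mathbb P(\mathsf E).$$
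Here we take $\mathcal L=\emptyset$ on transcripts of density zero. Comparing the two bounds gives $\mathbb P(\mathsf E)=O(Z^{-3}/\kappa)=O(Z^{-2})$.

Now let $b=Z^{10}/\Lambda$. Collect items as they enter $\mathcal L_i$, stopping when the collected set $\mathcal L^*$ has measure $b$. Ties are broken by the first coordinate, which has no atoms. Given that an item is collected at time $i$, Markov's inequality shows that it ends in $\mathcal L$ with probability at least $1-\frac{1-2\kappa}{1-\kappa}\ge\kappa$. Therefore
$$\kappa b\,\mathbb P(\nu(\mathcal L_\infty)>b)\le\mathbb E\,\nu(\mathcal L^*\cap\mathcal L)\le Z^8/\Lambda+b\,\mathbb P(\mathsf E)=O(bZ^{-2}).\qquad∎$$

Fix $1\le t<K$. In *experiment $t$*, all chain variables are drawn, but only the true items of index at most $2t-1$ are put in the database with the decoys. Let $\mathcal H$ consist of the chain variables in those items, other than $\theta_t^\pm$.

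Let $\rho_i^\pm$ be the posterior density of $\theta_t^\pm$ in experiment $t$, given $\mathcal H$ and the first $i$ messages. Densities and volumes are taken relative to the uniform law on $\mathcal C_D$. By the product property, the two posteriors are independent, and each changes only when its side speaks. Define
$$\sigma=\min\Big\{i:\ \max_\pm\rho_i^\pm(\theta_t^\pm)>e^{4D}\Big\},$$
with $\sigma=\infty$ if there is no such $i$. We use the same functions of the transcript in the real experiment.

**Lemma D.7.** *Consider the joint law of the chain variables and the transcript stopped at $\sigma$. Its versions in experiment $t$ and in the real experiment are within total variation distance $0.01$.*

*Proof.* On each side, insert the missing items in the order $j=2t,\dots,2K-1$. Let $R_i^{\pm,j}$ be the likelihood ratio for inserting $e_j^\pm$ after the earlier items of its side. Given the chain variables, the likelihood ratio of the real experiment to experiment $t$ is the product of these at most $4K$ factors.

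By symmetry, consider side $+$. Let $\mathsf E_j$ be the event that, at some time $i\le\sigma$, index $j$ is the least one with $R_i^{+,j}<1-1/Z$. We show that $\mathsf E_j$ has probability $O(1/Z)$ in experiment $t$.

*The case $j=2t$.* Suppose that $e_{2t}^+$ enters $\mathcal L_i$ at time $i\le\sigma$. Then side $+$ has just spoken, so
$$\rho_i^-(\theta_t^-)=\rho_{i-1}^-(\theta_t^-)\le e^{4D}.$$
Condition on $\mathcal H$, $\theta_t^+$ and the first $i$ messages. These determine $\mathcal L_{i-1}$ and $\mathcal L_i$. Restricted to the event $\rho_i^-(\theta_t^-)\le e^{4D}$, the law of $e_{2t}^+$ has density at most $2^De^{4D}$ with respect to $\nu_{2t}$. Sum over the disjoint sets $\mathcal L_i\setminus\mathcal L_{i-1}$ for as long as $\nu_{2t}(\mathcal L_i)\le Z^{10}e^{-7D}$. By Lemma D.6,
$$\mathbb P(\mathsf E_{2t})\le2^De^{4D}Z^{10}e^{-7D}+O(1/Z)=O(1/Z).$$

*The case $j>2t$.* Consider the hybrid experiment in which side $+$ has its true items of index less than $j$, and side $-$ is as in experiment $t$. At the first time witnessing $\mathsf E_j$, the likelihood ratio of the hybrid to experiment $t$ is at least $(1-1/Z)^{2K}\ge1/2$. Hence
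$$\mathbb P(\mathsf E_j)\le2\,\mathbb P_{\rm hybrid}(e_j^+\in\mathcal L_\infty).$$
In the hybrid, the minus share of the location of $e_j^+$ is independent of the true items present and of the transcript. So are the fresh variables in its other entries. Given those items and the transcript, $e_j^+$ therefore has density at most $4^{d_j}$ with respect to $\nu_j$. Lemma D.6 bounds the hybrid probability by $4^{d_j}Z^{10}e^{-7d_j}+O(1/Z)=O(1/Z)$.

Thus, except with probability $O(K/Z)$ in experiment $t$, the likelihood ratio of the stopped transcript is at least $1-4K/Z$. The total variation distance is $O(K/Z)=O(Z^{-1/3})$. ∎

Say that the algorithm *succeeds* if block $w^{K\bmod2}$ of its output is within $3r$ of $v_K$. Let $\mathcal V$ consist of all the variables $v_t^\pm$, $\zeta_t$ and $\theta_t$, together with the decoys and their sampled vectors $p$.

**Lemma D.8 (Every Stage Leaks).** *If the algorithm succeeds with probability at least $1/2$ in the real experiment, then in that experiment*
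$$I(\theta_t^+;\Pi\mid\mathcal V,\theta^+_{<t})\ge D/4\qquad\text{for every }1\le t<K.$$

*Proof.* In experiment $t$, the key $v_K$ is independent of the transcript and has density at most $2^k$ on $\mathcal C_k$. So success has probability at most $(22r)^k\le0.01$ there. By Lemma D.7, $\sigma<\infty$ with probability at least $0.48$ in the real experiment.

Define
$$\mathcal S_i^\pm=\Big\{\theta:\ \max_{i'\le i}\rho^\pm_{i'}(\theta)>e^{4D}\Big\}.$$
In experiment $t$, each $\rho_i^\pm(\theta)$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\mathbb E\operatorname{vol}(\mathcal S^\pm_\infty)\le e^{-4D}$. So, except with probability $2e^{-D}$, both volumes stay at most $e^{-3D}$.

Let $\mathcal S^\pm$ be the last set $\mathcal S_i^\pm$ of volume at most $e^{-3D}$. It is a function of $(\Pi,\mathcal H)$. Applying Lemma D.7 to the volumes at time $\sigma$ shows that, with real probability at least $0.46$,
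$$\theta_t^+\in\mathcal S^+\quad\text{or}\quad2\theta_t-\theta_t^+\in\mathcal S^-.\tag{10}$$

The variables $(\mathcal V,\theta^+_{<t})$ determine $\mathcal H$. Given them, $\theta_t^+$ is uniform on the box $\mathcal C_D\cap(2\theta_t-\mathcal C_D)$. The density of $\theta_t$ is $2^D$ times the volume of this box. Hence that volume is below $e^{-2D}$ with probability at most $(2/e^2)^D$.

Consider the event that (10) holds and the box has volume at least $e^{-2D}$. Its probability is at least $0.45$. If $\theta_t^+$ is replaced by a conditionally independent copy, its probability is at most $2e^{-D}$. By data processing, the mutual information is at least $0.45(D-\ln2)-\ln2\ge D/4$. ∎

### D.5 Proof of Theorem 3.1

Suppose that the algorithm succeeds with probability at least $1/2$. Given $\mathcal V$, the vector $\vartheta=\sqrt D\,(\theta_t^+)_{t\le K}$ is uniform on a box. It affects the database only through the sampled signs of the true items. So Lemma B.1 applies conditionally, with dimension $KD$ and $m\gamma=an$. Together with Lemma D.8 and the chain rule, it gives
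$$\frac{(K-1)D}4\le I(\vartheta;\Pi\mid\mathcal V)\le6a^2B+6a^2Nn^2\delta\,KD.$$
Since $Nn^2\delta\le Z^{-2}$, this implies $KD\le100a^2B$. But $K\ge\eta/(48C\alpha)$, so
$$\frac{\eta D}{48C}\le100A^2\alpha^3B=100A^2c_1^3D.$$
This is false for small $c_1$.

Hence the algorithm fails with probability more than $1/2$. By Lemmas D.4 and D.5, $\|\mathcal G(w_{\rm priv})\|>c'\alpha/(4C_*)$ with probability at least $0.4$ over the database and the algorithm. Some fixed database therefore has $\mathbb E\|\mathcal G(w_{\rm priv})\|^2\gtrsim\alpha^2\gtrsim(D/B)^{2/3}$. ∎

### D.6 Proofs of the corollaries

**Corollary 3.2.** For the upper bound, take the best of the trivial bound, Theorem 2.1, and Theorem 3.1 of LGR. In our normalization, the last gives error $O(x^{2/3}+x)$ with $x=d\ln(1/\delta)/B$.

For the lower bound, first let $R\ge R_0=16\sqrt{k_0}$. Take disjoint coordinate subspaces and
$$D=\Big\lfloor\min\big\{d/2,\ B,\ (R/2)^{6/5}B^{2/5}\big\}\Big\rfloor\ge k_0.$$
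Every point of the set in Theorem 3.1 has $\ell_1$ norm at most $8\sqrt{k_0}+\sqrt D\,(D/B)^{1/3}\le R$. Hence $\mathcal R(\mathcal W)\gtrsim(D/B)^{2/3}\gtrsim\mathsf r$.

If $1\le R<R_0$, put $\lambda=R/R_0$. Replace the hard loss for radius $R_0$ by $\lambda^2f^0(w/\lambda,x)$. This preserves the assumptions and multiplies the risk by $\lambda^2\ge1/(256k_0)$. ∎

**Corollary 3.3.** A $p\times p$ Gaussian matrix has expected operator norm at most $2\sqrt p$. So $\omega\lesssim\sqrt p$, and Theorem 2.1, or the trivial bound, gives the upper bound.

For the lower bound, let $j=\lfloor(B/p)^{2/5}\rfloor\in[1,p-1]$. Take $E_1$ inside the first column, and let $E_2$ consist of the next $j$ columns, so that $D=pj\le B$. Every point of the set in Theorem 3.1 has nuclear norm at most $8+\sqrt j\,(pj/B)^{1/3}\le9$. Hence $\mathcal R(\mathcal W)\gtrsim(pj/B)^{2/3}\gtrsim(p/B)^{2/5}$. ∎

## E Limitations

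Our bounds match up to logarithmic factors, and the constants in the lower bound are far from practical. We fix the initial gap at the natural scale $L^2/\beta$, for Lipschitz constant $L$ and smoothness $\beta$, and do not claim the optimal dependence on larger gaps.

Theorem 3.1 concerns empirical risk with heterogeneous silos and very large records. It does not cover i.i.d. silos. It is information-theoretic, so it does not apply to computational privacy, secure aggregation, or a trusted shuffler. Finally, the warm start in Theorem 2.2 is not a polynomial-time algorithm.
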